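\documentclass[a4paper,graybox]{svmult}

\usepackage{mathptmx}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\Span}{Span}
\newcommand{\integers}{\mathbb{Z}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\XX}{\mathcal X}
\newcommand{\BB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\set}[1]{\left\{#1\right\}}

\begin{document}

\title*{On the size of the Hilbert basis of an exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The size of the Hilbert basis of an exponential family}
\institute{}
\maketitle

\abstract{The closure of a lattice exponential family has a canonical monomial presentation, with one parameter for each element of a Hilbert basis. We determine how large the number $h$ of these parameters can be. For $d$ binary statistics the maximum of $\log h$ is $(\frac14+o(1))d^2\log d$, although $2^{O(d\log d)}$ parameters always suffice to describe the closure. The same asymptotic formula holds for the largest minimal totally dual integral system of a $0/1$-polytope. For Ising models with $n$ sites and treewidth at most $w$, where $3\le w<n$, the maximum of $\log h$ has exact order $n^2w^2\min\set{w,\log n}$. In particular, almost all parameters can be redundant at treewidth three, whereas none is at treewidth two. The order of $\log h$ is $n^4\log n$ for the complete graph, and $n^2\log n$ for square and cubic lattices and for random regular graphs.}

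\keywords{Algebraic Statistics, Extended Exponential Family, Hilbert Basis, Ising Model, Total Dual Integrality, Treewidth.}

\section{Background}
\label{sec:BG}

Let $T_1,\dots,T_d$ be integer valued statistics on a finite set $\XX$, and let
\begin{equation}\label{eq:family}
  p(x;\theta)\propto\exp\Big(\sum_{j=1}^d\theta_jT_j(x)\Big),\quad\theta\in\reals^d,
\end{equation}
be the exponential family they generate. Its model matrix $A$ has rows $1,T_1,\dots,T_d$ and columns $A(x)$, $x\in\XX$. This section recalls how the closure of \eqref{eq:family} is parameterized and prepares two tools for Sections \ref{sec:binary} and \ref{sec:ising}. Logarithms are in base $2$, and implied constants are absolute unless stated otherwise.

\subsection{The maximal monomial model}

Put
\begin{equation*}
  \Lambda=\integers^{\XX}\cap\Span(1,T_1,\dots,T_d),\qquad \BB=\set{b\in\Lambda: b\ge0}.
\end{equation*}
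A nonzero element of a monoid is \emph{irreducible} if it is not the sum of two nonzero elements. The irreducible elements $b_1,\dots,b_h$ of $\BB$ form its \emph{Hilbert basis}, see \cite{schrijver:1986}. The part of the border that a monomial model reaches depends on the choice of exponents \cite{gms:2006}. Following Rapallo \cite{rapallo:2007}, Malag\`o and Pistone \cite{mp:2010} proved that the \emph{maximal monomial model}
\begin{equation}\label{eq:B}
  p(x;\zeta)\propto\zeta_1^{b_1(x)}\cdots\zeta_h^{b_h(x)},\quad\zeta_j\ge0,
\end{equation}
is the whole closure of \eqref{eq:family}. They remarked that some parameters may be superfluous, and found that none is for the 4-cycle, where $h=24$. More examples are computed in \cite{pr:2011}.

Rauh, Kahle and Ay \cite{rka:2011} showed that one parameter for each facet of the marginal polytope is what a monomial presentation of the closure requires. Thus the \emph{indispensable} $b_j$'s are those on the extreme rays of the cone spanned by $\BB$, and their number is the number $f$ of facets. We call the other $h-f$ elements \emph{redundant}.

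Our question is whether the 4-cycle is typical: how large is $h$, and for which interaction graphs does it stay close to $f$?

For binary statistics the extremal behavior of $f$ is understood. Fleiner, Kaibel and Rote \cite{fkr:2000} proved $f=O((d-2)!)$, so that
\begin{equation}\label{eq:facets}
  \log f=O(d\log d),
\end{equation}
and Castillo and Ferroni \cite{cf:2026} have examples with $\log f=(1-o(1))d\log d$. For $h$, the classical argument that confines the Hilbert basis to a zonotope \cite[Ch.~16]{schrijver:1986}, together with Hadamard's inequality, gives $\log h\le(\frac12+o(1))d^2\log d$. Knapsack equations with large coefficients are a familiar source of large Hilbert bases, but we know of no sharp count, either for general binary statistics or for graphical models.

\subsection{Generators and traces}

The \emph{cofactor vector} of an $(r-1)\times r$ matrix is the vector $\rho$ such that, for all $a\in\reals^r$, $\rho\cdot a$ is the determinant of the matrix with the row $a$ appended. The first lemma is standard.

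\begin{lemma}\label{lem:cramer}
Let $R$ be an integer matrix with $r$ columns. The cone $\set{\theta:R\theta\ge0}$ is generated by vectors each of which is, up to sign, the cofactor vector of $r-1$ linearly independent vectors taken among the rows of $R$ and the unit vectors.
\end{lemma}
\begin{proof}
The intersection of the cone with an orthant is pointed, and each of its extreme rays satisfies $r-1$ independent constraints with equality. \qed
\end{proof}

A nonempty set $S\subset\XX$ is \emph{exposed} if it is the zero set of an element of $\BB$. The exposed sets are the supports that occur in the closure \cite{mp:2010}. For $Z\subset S$ define the monoid of restrictions
\begin{equation*}
  \BB(S,Z)=\set{g_{|S}:g\in\Lambda,\ g\ge0\text{ on }S,\ g=0\text{ on }Z}.
\end{equation*}
All our lower bounds are obtained from such traces.

\begin{lemma}\label{lem:trace}
If $S$ is exposed, then $\BB(S,Z)$ has at most $h$ irreducible elements.
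\end{lemma}
\begin{proof}
Let $g_{|S}$ be irreducible. Adding to $g$ a large multiple of an element of $\BB$ with zero set $S$, we may assume $g\in\BB$. Then $g$ is a sum of $b_j$'s. Each summand vanishes on $Z$, so its restriction belongs to $\BB(S,Z)$. By irreducibility one of these restrictions equals $g_{|S}$. \qed
\end{proof}

\section{Binary statistics}\label{sec:binary}

The zonotope argument bounds all the values of a basis element in terms of the largest minor of $A$. We show that the element is determined by values at suitable points, of which the $j$-th is bounded in terms of minors of order at most $j$. The rounding step is in the spirit of the proximity theorem of \cite{cgst:1986}.

\begin{theorem}\label{th:flag}
Let $A$ have rank $r$ and $\nu$ distinct columns, and let $\Delta_j$ be the largest absolute value of a minor of $A$ of order at most $j$. For each element $b$ of the Hilbert basis there are points $x_1,\dots,x_r$, with linearly independent columns, such that $b(x_j)\le2r\Delta_j$ for $j=1,\dots,r$. Consequently,
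\begin{equation}\label{eq:flag}
  h\le\nu^r\prod_{j=1}^r(2r\Delta_j+1).
\end{equation}
\end{theorem}
\begin{proof}
Keep $r$ independent rows of $A$ and write $b(x)=\theta\cdot A(x)$. Suppose $x_1,\dots,x_{j-1}$ have been chosen. Let $Y\ne\XX$ be the set of points whose columns lie in the span of $A(x_1),\dots,A(x_{j-1})$. We need a point $x_j\notin Y$ with $b(x_j)\le2r\Delta_j$.

Apply Lemma \ref{lem:cramer} to the cone $\set{\rho:\rho\cdot A(y)\ge0,\ y\in Y}$, which contains $\theta$. Each generator $\rho$ is built from unit vectors and at most $j-1$ columns of $A$. Hence all values of the function $x\mapsto\rho\cdot A(x)$ are, up to sign, minors of order at most $j$ or zero. By Carath\'eodory's theorem,
\begin{equation*}
  b=\sum_{i=1}^r\lambda_ig_i,\qquad\lambda_i\ge0,\quad g_i\in\Lambda,\quad g_i\ge0\text{ on }Y,\quad|g_i|\le\Delta_j\text{ on }\XX.
\end{equation*}
Put $b'=\sum_i\lfloor\lambda_i/2\rfloor g_i\in\Lambda$. Both $b'$ and $b-b'$ are nonnegative on $Y$, and both differ from $b/2$ by at most $r\Delta_j$ everywhere. If $b>2r\Delta_j$ on $\XX\setminus Y$, then both are positive there, and $b$ is reducible. So $x_j$ exists.

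Finally, $b$ is determined by the pairs $(A(x_j),b(x_j))$, which gives \eqref{eq:flag}. \qed
\end{proof}

This halves the classical exponent, and the new exponent is the right one. To prove it we use the theorem of Alon and Vu \cite{av:1997}: there are invertible $k\times k$ matrices with entries in $\set{0,1}$ whose inverses have an entry of absolute value $k^{(1/2+o(1))k}$.

\begin{theorem}\label{th:binary}
The maximum of $\log h$ over all exponential families with $d$ statistics valued in $\set{0,1}$ is $(\frac14+o(1))\,d^2\log d$.
\end{theorem}
\begin{proof}
In \eqref{eq:flag} we have $r\le d+1$, $\nu\le2^d$ and $\Delta_j\le j^{j/2}$. Hence
\begin{equation*}
  \log h\le\sum_{j=1}^{d+1}\frac j2\log j+O(d^2)\le\frac14d^2\log d+O(d^2).
\end{equation*}
For the lower bound we construct a linear system with many irreducible solutions, and then realize it as a trace.

\emph{The system.} Let $d$ be large, $L=\lfloor\log d\rfloor$, $k=\lfloor d/L\rfloor-5$ and $s=\lceil\log k\rceil+4$. Let $Q$ be a $k\times k$ Alon--Vu matrix, with columns ordered so that the first row $q$ of $Q^{-1}$ has an entry of absolute value $\gamma=k^{(1/2+o(1))k}$. The integer unknowns are vectors $y^1,\dots,y^L\in\integers^k$ and scalars $\sigma_0,\dots,\sigma_s,t_1,\dots,t_L$, subject to
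\begin{equation}\label{eq:AV}
\begin{gathered}
  \sigma_i=\sigma_0+\dots+\sigma_{i-1}\ \ (1\le i\le s),\qquad t_1=\sigma_s,\qquad t_{l+1}=y^l_1\ \ (l<L),\\
  -t_l\le(Qy^l)_j\le t_l\quad(l\le L,\ j\le k).
\end{gathered}
\end{equation}
Every solution has $t_1=2^{s-1}\sigma_0\ge0$, and $\sigma_0=0$ forces all unknowns to vanish. Therefore every solution with $\sigma_0=1$ is irreducible. Such a solution has $t_1\ge8k$.

Suppose $t=t_l\ge8k$ is given. Choose signs $\varepsilon_j$ with $\varepsilon_jq_j=|q_j|$ and consider the vectors $z$ with
\begin{equation*}
  z_j=\varepsilon_j(t/2+2kn_j),\qquad n_j\in\integers,\quad0\le n_j\le t/(8k).
\end{equation*}
Round $Q^{-1}z$ to a nearest integer vector $y$. Then $\|Qy-z\|_\infty\le k/2$. So different $z$ give different $y$, and $t/4\le\varepsilon_j(Qy)_j\le t$ for all $j$. It follows that $y_1=q\cdot Qy\ge\gamma t/4$. We thus have at least $(t_l/8k)^k$ choices of $y^l$, each giving $t_{l+1}\ge\gamma t_l/4$. The number of irreducible solutions is at least
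\begin{equation*}
  \prod_{l=1}^L(\gamma/4)^{(l-1)k}=(\gamma/4)^{kL(L-1)/2}=d^{(1/4-o(1))d^2}.
\end{equation*}

\emph{The family.} For each scalar $\tau$ add an unknown $\bar\tau$ and the equation $\tau+\bar\tau=0$. There are now $kL+2(s+1+L)\le d-2$ unknowns. Add further ones, constrained to be zero, to get a vector $v\in\integers^{d-2}$. Using the $\bar\tau$'s and splitting equations into two inequalities, every constraint takes the form $a\cdot v\ge0$ or $a\cdot v\le0$ with $a\in\set{0,1}^{d-2}$.

Let $S_0\subset\set{0,1}^{d-1}$ consist of $\mathbf 0$, $\one$, the point $(a,0)$ for each constraint $a\cdot v\ge0$, and the point $\one-(a,0)$ for each constraint $a\cdot v\le0$. Take the coordinates as statistics on
\begin{equation*}
  \XX=(S_0\times\set0)\cup(\set{0,1}^{d-1}\times\set1).
\end{equation*}
Since $\XX$ contains the origin and all points with last coordinate $1$, $\Lambda$ consists of the affine functions with integer coefficients. The set $S=S_0\times\set0$ is exposed. Let $Z=\set{\mathbf 0,\one}\times\set0$.

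The integer affine functions on $S_0$ that vanish at $\mathbf 0$ and $\one$ are the linear forms with coefficient vector $(v,-\sum_iv_i)$, $v\in\integers^{d-2}$. Such a form takes the value $a\cdot v$ at $(a,0)$ and the value $-a\cdot v$ at $\one-(a,0)$. It is therefore nonnegative on $S_0$ exactly when $v$ is a solution. It vanishes on $S_0$ only if $v$ and $-v$ are both solutions, that is, only if $v=0$. So $\BB(S,Z)$ is isomorphic to the monoid of solutions of \eqref{eq:AV}, and Lemma \ref{lem:trace} applies. \qed
\end{proof}

\begin{remark}
A full-dimensional integer polytope has a unique minimal totally dual integral system with integer coefficients. Its normals are the elements of the Hilbert bases of the normal cones \cite{schrijver:1981}. Equivalently, its inequalities are the nonconstant irreducible elements of the monoid of integer affine functions that are nonnegative on the polytope. The proof of Theorem \ref{th:flag} applies to this monoid, because $b'$ has integer coefficients, and in the construction above this monoid equals $\BB$. Hence the largest such system for a $0/1$-polytope in $\reals^d$ has $d^{(1/4+o(1))d^2}$ inequalities.
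\end{remark}

\section{Ising models}\label{sec:ising}

The Ising model of a graph $G=(V,E)$ with $n$ vertices has $\XX=\set{0,1}^V$ and the $d=n+\#E$ statistics $x_i$, $i\in V$, and $x_ix_j$, $ij\in E$. Here $\Lambda$ consists of the integer combinations of these monomials and $1$. We write $h(G)$ and $f(G)$, and we call the variables $x_i$ \emph{spins}.

\subsection{Treewidth two and three}

What happens for the 4-cycle is explained by Seymour's multiflow theorem \cite{seymour:1981}, which we use in the following form. Let a graph without $K_5$ minor carry integer edge weights $c$ such that every cut has even nonnegative weight. Then $c$ is the sum of a nonnegative integer vector and of vectors $\chi^C-2\chi^e$, where $C$ is a cycle, $e\in C$, and $\chi$ denotes an incidence vector. The next statement is a translation of that theorem.

\begin{proposition}\label{prop:two}
If $G$ has treewidth at most $2$, then $h(G)=f(G)$.
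\end{proposition}
\begin{proof}
Add a vertex $0$ adjacent to all others and set $x_0=0$. The new graph $G'$ has no $K_5$ minor. For an edge $e=ij$ of $G'$ put $\delta_e=x_i+x_j-2x_ix_j$. For a cycle $C$ of $G'$ and a set $F\subset C$ of odd size, the function
\begin{equation}\label{eq:cycle}
  b_{C,F}=\frac12\Big(\sum_{e\in C\setminus F}\delta_e+\sum_{e\in F}(1-\delta_e)-1\Big)
\end{equation}
belongs to $\BB$. We claim that the functions $b_{C,F}$, $\delta_e$, $1-\delta_e$ generate $\BB$.

They generate the constant $1$ and are permuted by the flips $x_i\mapsto1-x_i$, so it suffices to treat $b\in\BB$ with $b(\mathbf 0)=0$. Then $2b=\sum_ec_e\delta_e$ with integer $c_e$, and the cut weights of $c$ are the values of $2b$. Apply Seymour's theorem. The nonnegative remainder has even cuts, so it is a sum of cycles and doubled edges. Therefore $c$ is a sum of vectors $\chi^C-2\chi^e$ and $2\chi^e$, and $b$ is a sum of functions $b_{C,\set e}$ and $\delta_e$.

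If $C$ has a chord, then $b_{C,F}$ is the sum of two functions \eqref{eq:cycle} on shorter cycles. If $e$ lies in a triangle, then each of $\delta_e$ and $1-\delta_e$ is the sum of two functions \eqref{eq:cycle} on that triangle. The remaining generators, which come from chordless cycles and from edges in no triangle, define facets \cite{bm:1986}. \qed
\end{proof}

At treewidth three the situation is the opposite, even for planar graphs.

\begin{theorem}\label{th:three}
For each $L\ge1$ there is a planar graph $G_L$ with $5L+2$ vertices and treewidth at most $3$ such that $h(G_L)\ge2^{L(L-1)/2}L^{-L}$. By \eqref{eq:facets}, the proportion of indispensable parameters is $2^{-\Omega(L^2)}$.
\end{theorem}
\begin{proof}
The spins are $v$, $a_0,\dots,a_L$, and $s_i,t_i,p_i,q_i$ for $0\le i<L$. Consider the equations
\begin{equation}\label{eq:sun}
  p_i=a_i+t_i,\qquad q_i=s_i+t_i,\qquad a_{i+1}=a_i+s_i.
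\end{equation}
Join two spins if they occur in a common equation, and join $v$ to all $p_i$ and $q_i$. For each $i$ the equations give the triangle $a_is_it_i$ with a further triangle on each side, and consecutive pieces share one vertex. So $G_L-v$ is outerplanar, and $G_L$ is planar of treewidth at most $3$.

The set $S$ of binary solutions of \eqref{eq:sun}, with $v$ arbitrary, is exposed by the sum of the squared differences of the two sides. Let $Z$ consist of the points of $S$ with $v=0$, together with the point where $v$ is the only nonzero spin. On $S$, the elements of $\Lambda$ that vanish on $Z$ are exactly the functions $v\ell$, where $\ell$ is an integer linear form in $p$ and $q$.

Equations \eqref{eq:sun} define a substitution $(a_0,s,t)\mapsto(a_0,p,q)$ which is invertible over $\integers$. The vector $a_0=1$, $p=q=0$ corresponds to $s_i=2^i$, $t_i=-2^i$. Hence the forms $\ell$ are exactly the integer forms $\alpha a_0+\sum_i(\beta_is_i+\gamma_it_i)$ with
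\begin{equation}\label{eq:knapsack}
  \alpha+\sum_{i<L}2^i\beta_i=\sum_{i<L}2^i\gamma_i.
\end{equation}
Each unit vector in the coordinates $(a_0,s,t)$ extends to a binary solution of \eqref{eq:sun}. So the coefficients of $\ell$ are among its values on $S$, and $\ell\ge0$ on $S$ if and only if they are all nonnegative. Thus $\BB(S,Z)$ is the monoid of nonnegative integer solutions of \eqref{eq:knapsack}.

The solutions with $\gamma=(0,\dots,0,1)$ are irreducible, and any choice of integers $0\le\beta_i\le2^{L-1-i}/L$ gives one. Lemma \ref{lem:trace} completes the proof. \qed
\end{proof}

\subsection{Arbitrary treewidth}

\begin{theorem}\label{th:main}
Uniformly for $3\le w<n$, the maximum of $\log h(G)$ over the graphs with $n$ vertices and treewidth at most $w$ is
\begin{equation*}
  \Theta\left(n^2w^2\min\set{w,\log n}\right).
\end{equation*}
Moreover, $\log h(K_n)=\Theta(n^4\log n)$.
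\end{theorem}

The lower bound has two ingredients. Lemma \ref{lem:system} gives a system of constraints of rank one on an integer matrix $W$, with many irreducible solutions. Lemma \ref{lem:graph} realizes the entries of $W$ as interaction coefficients. A general Alon--Vu matrix cannot be used here, because its rows would have to be computed by a small circuit of small treewidth. We use instead an explicit variant of the Fourier construction of H\aa stad \cite{hastad:1994}, on which \cite{av:1997} is based. Passing the growth from one row of $W$ to the next is reminiscent of Podolskii's threshold functions \cite{podolskii:2009}.

Fix integers $m\ge8$ and $L,p\ge1$, and put $k=2^m$. The index set $I$ of the columns of $W$ consists of $2L$ \emph{boxes}, each a copy of $\set{0,1}^m$, of $Lk$ \emph{free} columns, and of \emph{transfer} columns $c_1,\dots,c_{p-1}$. Identify binary words with subsets of $\set{1,\dots,m}$. For a box $l$ and a set $\alpha\ne\emptyset$, define two vectors in $\set{0,1}^I$ supported in that box: $P_{l,\alpha}$ indicates the words $x$ with $\#(x\cap\alpha)$ odd, and $O_{l,\alpha}$ indicates those with $x\cap\alpha\ne\emptyset$. The $P_{l,\alpha}$ are linearly independent, by the independence of characters, and
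\begin{equation}\label{eq:fourier}
  \sum_{\emptyset\ne\beta\subseteq\alpha}P_{l,\beta}=2^{\#\alpha-1}O_{l,\alpha}.
\end{equation}

List the pairs $(l,\alpha)$ with $\#\alpha\ge m/2$, sorting first by $\lceil l/2\rceil$, then by $\alpha$ in a linear order that extends inclusion, then by $l$. The list has $N\ge Lk$ terms, and consecutive terms belong to different boxes. Write $P_s,O_s$ for the vectors of the $s$-th term, and $\one_{\mathrm{fr}}$ for the indicator of the free columns. We impose the following constraints on the rows $W_1,\dots,W_p$ of $W\in\integers^{p\times I}$:
\begin{align}
 &P_{l,\beta}\cdot W_i=0\ \ (0<\#\beta<m/2),\qquad(P_s+O_{s+1})\cdot W_i=0\ \ (s<N),\label{eq:a}\\
 &(P_N+e_{c_i})\cdot W_i=e_{c_i}\cdot(W_i+W_{i+1})=(P_1+e_{c_i})\cdot W_{i+1}=0\ \ (i<p),\label{eq:b}\\
 &(P_N+\one_{\mathrm{fr}})\cdot(W_1+\dots+W_p)=0,\label{eq:c}\\
 &e_c\cdot W_i\ge0\ \ (c\text{ free}).\label{eq:d}
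\end{align}
Every linear form here is $u^TWy$, with $y\in\set{0,1}^I$ and $u\in\set{e_i,\,e_i+e_{i+1},\,\one}$.

\begin{lemma}\label{lem:system}
Project the solutions of \eqref{eq:a}--\eqref{eq:d} on the $D=pLk$ entries in the free columns. The resulting monoid has at least $2^{mD^2/20}$ irreducible elements.
\end{lemma}
\begin{proof}
Fix a row and put $z_s=P_s\cdot W_i$. Given the first equations in \eqref{eq:a}, identity \eqref{eq:fourier} turns the second ones into
\begin{equation*}
  z_{s+1}=-2^{\#\alpha-1}z_s-(\text{the sum of a fixed subset of }z_1,\dots,z_s),
\end{equation*}
where $\alpha$ is the set in term $s+1$. So $z_s=\gamma_sz_1$ for fixed integers $\gamma_s$, and by linear independence there are rational solutions with any prescribed rational $z_1$. By induction, $\sum_{t\le s}|\gamma_t|\le2|\gamma_s|$ and
\begin{equation*}
  |\gamma_{s+1}|\ge(2^{m/2-1}-2)|\gamma_s|\ge2^{m/4}|\gamma_s|.
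\end{equation*}
Hence $\gamma=\gamma_N$ satisfies $\log|\gamma|\ge m(Lk-1)/4$.

Eliminating the transfer entries from \eqref{eq:b} gives $P_1\cdot W_{i+1}=-\gamma\,P_1\cdot W_i$. Therefore
\begin{equation*}
  P_N\cdot(W_1+\dots+W_p)=(P_1\cdot W_1)\,\gamma\sum_{i=0}^{p-1}(-\gamma)^i.
\end{equation*}
On the integer solutions of \eqref{eq:a} and \eqref{eq:b}, this quantity ranges over a nonzero group $M\integers$ with $M\ge|\gamma|^p/2$. As $Lk\ge256$, we get $\log M\ge mD/5$.

The free entries occur only in \eqref{eq:c} and \eqref{eq:d}. So the projection consists of the vectors in $\integers_+^D$ whose sum is divisible by $M$. Those with sum $M$ are irreducible, and there are at least $(M/D)^{D-1}$ of them. Since $\log D\le mD/8$, the bound follows. \qed
\end{proof}

Logical gates can be enforced on faces of the marginal polytope, see e.g.\ \cite{afhms:2019}. The difficulty is that auxiliary spins bring new statistics, which enlarge $\Lambda$ and can destroy irreducibility. We eliminate all of them by means of two switches.

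\begin{lemma}\label{lem:graph}
There is a graph $G$ with $O(Lk+p)$ vertices and treewidth $O(p+m)$ such that $\log h(H)\ge m(pLk)^2/20$ for every graph $H$ containing $G$ as a subgraph.
\end{lemma}
\begin{proof}
Let $U$ consist of $\mathbf 0$ and the vectors $u$ occurring in \eqref{eq:a}--\eqref{eq:d}. Let $y(1),\dots,y(R)$ list $\mathbf 0$ and the vectors $y$ occurring there. Then $\#U=O(p)$ and $R=O(Lk+p)$. We order the list in $L$ consecutive groups, so that a vector of group $j$ meets no box other than $2j-1$, $2j$, $2j+1$. Call a pair $(u,r)$ \emph{admissible} if $u^TWy(r)$ is one of the forms of the system, or $u=\mathbf 0$, or $y(r)=\mathbf 0$.

\emph{The spins.} We introduce spins together with conditions on them. Each condition is the vanishing of a nonnegative integer polynomial of degree at most two. A \emph{gate} is a condition $z=a\wedge b$ on three spins or complements of spins; its polynomial is $ab-2z(a+b)+3z$. Disjunctions are gates too.
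\begin{enumerate}
\item \emph{Pointer.} Take spins $1=\tau_1\ge\tau_2\ge\dots\ge\tau_{R+1}=0$, where the inequalities are the conditions $\tau_{t+1}(1-\tau_t)=0$, and put $\pi_t=\tau_t\wedge\neg\tau_{t+1}$. Exactly one $\pi_r$ equals $1$, and this defines $r$. For $j\le L$, one gate applied to two $\tau$'s computes the indicator $a_j$ that $r$ lies in group $j-1$ or $j$.
\item \emph{Selector.} Take an indicator spin for each element of $U$, with the condition that their sum is $1$. This defines $u$. Each inadmissible pair is excluded by setting the product of two indicators to zero.
\item \emph{Registers.} A spin can be made equal to any given binary function of $u$, or of $r$, by setting to zero suitable products of an indicator with the spin or its complement. In this way we store the coordinates of $u$, the transfer coordinates of $y(r)$, the indicator $\eta$ of $y(r)=P_N+\one_{\mathrm{fr}}$, and $16m$ control bits specified in item 5.
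\item \emph{Free coordinates.} For a free column $c$, the coordinate $y_c$ of $y(r)$ is $\eta\vee\pi_t$, where $y(t)=e_c$.
\item \emph{Box coordinates.} The restriction of $y(r)$ to a box is a parity, a disjunction, or zero. Each of these functions of $x\in\set{0,1}^m$ is the final state of a recursion $\sigma_0=0$, $\sigma_i=\varphi_i(\sigma_{i-1},x_i)$, whose tables $\varphi_i\colon\set{0,1}^2\to\set{0,1}$ take $4m$ bits in total. We keep one set of tables for each residue class modulo $4$. When $r$ is in group $j$, the four sets describe the restrictions of $y(r)$ to the boxes $2j-1,\dots,2j+2$, with zero tables for boxes that do not exist. In box $l$ we take a spin $\sigma_\xi$ for every word $\xi$ of length at most $m$, with $\sigma_\emptyset=0$. For a word $\xi\varepsilon$ of length $i$, three gates compute
\begin{equation*}
  \sigma_{\xi\varepsilon}=(\neg\sigma_\xi\wedge\varphi_i(0,\varepsilon))\vee(\sigma_\xi\wedge\varphi_i(1,\varepsilon))
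\end{equation*}
from the tables of the class of $l$. The coordinate of $y(r)$ at the word $x$ of box $l$ is then $a_{\lceil l/2\rceil}\wedge\sigma_x$.
\item \emph{Switches.} Take two unconstrained spins $J,J'$, and put $\tilde u_i=J\wedge u_i$ for $i\le p$ and $\tilde y_c=J'\wedge y_c$ for $c\in I$.
\end{enumerate}
The edges of $G$ are the pairs of spins that occur in a common condition, and all pairs $\tilde u_i\tilde y_c$. There are $O(Lk+p)$ spins.

\emph{Treewidth.} Delete the selector, the registers, $J$, $J'$ and the $\tilde u_i$, in all $O(p+m)$ vertices. The $\tau$'s form a path with chords, and each edge of the path is spanned by at most two chords, so this part has bounded treewidth. Each $\pi_t$ and $a_j$ is attached along one of its edges. The free coordinates contribute pendant paths, and the transfer coordinates contribute isolated vertices. Each box meets the rest only in one vertex $a_j$; without that vertex it consists of pieces of bounded size, glued at cut vertices along a binary tree. So the remaining graph has bounded treewidth, and $G$ has treewidth $O(p+m)$.

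\emph{The trace.} In the model of $H$, impose all the conditions and set the spins outside $G$ to zero. The sum of the corresponding polynomials exposes a set $S$, whose points correspond to the quadruples $(u,r,J,J')$ with $(u,r)$ admissible. Let $Z$ consist of all points of $S$ except the $D$ points with $J=J'=1$, $u=e_i$, $y(r)=e_c$ and $c$ free.

On $S$ every spin is a function of $(u,r)$, or a coordinate of $J\,(1,u)$, or a coordinate of $J'\,(1,y(r))$. Hence each $g\in\Lambda$ restricts to
\begin{equation*}
  g_0(u,r)+Jg_1(u,r)+J'g_2(u,r)+JJ'\left(\kappa+\lambda\cdot u+\mu\cdot y(r)+u^TWy(r)\right)
\end{equation*}
with $W$ an integer matrix. Suppose that $g$ vanishes on $Z$. The points with $JJ'=0$ give $g_0=g_1=g_2=0$. The points with $u=\mathbf 0$ or $y(r)=\mathbf 0$ then give $\kappa=0$, $\lambda\cdot u=0$ for all $u\in U$, and $\mu\cdot y(r)=0$ for all $r$. So $g=JJ'u^TWy(r)$ on $S$. Conversely, every integer matrix $W$ arises, from $g=\sum_{i,c}W_{ic}\tilde u_i\tilde y_c$.

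The remaining points of $Z$ impose \eqref{eq:a}--\eqref{eq:c}, and the values of $g$ on $S\setminus Z$ are the free entries of $W$. Thus $\BB(S,Z)$ is the monoid of Lemma \ref{lem:system}, and Lemma \ref{lem:trace} applies. \qed
\end{proof}

For small $w$ we also need an upper bound better than that of Theorem \ref{th:binary}.

\begin{lemma}\label{lem:upper}
If $G$ has treewidth at most $w$, $w\ge1$, then $\log h(G)=O(wd^2)$.
\end{lemma}
\begin{proof}
Take a tree decomposition of width at most $w$ on a rooted binary tree with at most $2n$ nodes, and put $q=2^{w+1}$. Repeatedly cut off a smallest full rooted subtree with at least $q$ nodes. This divides the tree into connected pieces with fewer than $2q$ nodes each, and cuts at most $2n/q$ edges. The bags of a piece contain at most $2q(w+1)$ spins, and a piece is incident to at most $2q+1$ cut edges.

Assign each monomial of the model to a piece that contains its spins, so that any real combination $b$ of the monomials is written $b=\sum_Kb_K$. For each cut edge $\varepsilon$ introduce an unknown real function $\psi_\varepsilon$ of the spins common to its two bags. Then $b\ge0$ if and only if these functions can be chosen so that, for every piece $K$ and all values of its spins,
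\begin{equation}\label{eq:lift}
  b_K+\sum_{\varepsilon\text{ directly below }K}\psi_\varepsilon-\psi_{\varepsilon(K)}\ge0.
\end{equation}
Here $\varepsilon(K)$ is the edge above $K$, and the last term is absent at the root. For sufficiency, add the inequalities. For necessity, let $\psi_\varepsilon$ be the minimum of the sum of all $b_K$ below $\varepsilon$, given the common spins.

The unknowns in \eqref{eq:lift} are the $d+1$ coefficients of $b$ and at most $2n$ values of the $\psi_\varepsilon$, hence $O(d)$ in all. Each inequality has coefficients $0,\pm1$, of which $2^{O(w)}$ are nonzero. By Lemma \ref{lem:cramer} and Hadamard's inequality, the cone \eqref{eq:lift} is generated by integer vectors with entries at most $\Gamma=2^{O(wd)}$ in absolute value. Projecting, we see that the cone $\set{b\ge0}$ is generated by elements of $\BB$ whose coefficients obey the same bound.

An irreducible $b$ is a nonnegative combination of at most $d+1$ nonzero generators. No weight exceeds $1$, since otherwise a generator could be split off. Hence $h(G)\le(2(d+1)\Gamma+1)^{d+1}$. \qed
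\end{proof}

\begin{proof}[of Theorem \ref{th:main}]
A graph of treewidth at most $w$ has $d\le n(w+1)$. So Theorem \ref{th:binary} and Lemma \ref{lem:upper} give the upper bounds.

Let $C\ge1$ be a constant such that the graph of Lemma \ref{lem:graph} has at most $C(Lk+p)$ vertices and treewidth at most $C(p+m)$. If $w$ exceeds a large enough constant $w_0$, choose
\begin{equation*}
  p=\left\lfloor\frac w{2C}\right\rfloor,\qquad m=\min\set{p,\left\lfloor\tfrac12\log n\right\rfloor},\qquad L=\left\lfloor\frac n{2Ck}\right\rfloor.
\end{equation*}
Then $m\ge8$, $k\le\sqrt n$ and $Lk\ge n/(4C)$. The graph has treewidth at most $w$ and at most $n$ vertices, and we complete it with isolated vertices. Lemma \ref{lem:graph} gives the required lower bound. For $w=n-1$ it also applies to $H=K_n$.

If $3\le w\le w_0$ and $n$ is large, use Theorem \ref{th:three} with $L=\lfloor(n-2)/5\rfloor$; adding isolated vertices does not decrease $h$, by Lemma \ref{lem:trace}. The finitely many remaining cases only affect the constants, because $h\ge2$. \qed
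\end{proof}

\begin{remark}
An exposed set is determined by at most $d+1$ of its points, so the closure of the model of $K_n$ has $2^{O(n^3)}$ distinct supports. The presentation \eqref{eq:B} therefore has far more parameters than there are supports to describe. We have not determined the leading constants in Theorem \ref{th:main}, nor all the graphs with $h(G)=f(G)$.
\end{remark}

\section{Examples}

\subsection{Cycles}

For the $n$-cycle, the proof of Proposition \ref{prop:two} lists the Hilbert basis. It consists of the $4n$ indicators of the states of an edge and the $2^{n-1}$ functions \eqref{eq:cycle} of the cycle itself. This recovers the computed values $h=16$ for the triangle \cite{pr:2011} and $h=24$ for the 4-cycle \cite{mp:2010}. The latter $2^{n-1}$ functions have maximum $\lfloor(n-1)/2\rfloor$. So for $n\ge5$ the basis is no longer binary, although every element is still indispensable.

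\subsection{Lattices and random regular graphs}

The conditions $x_i=0$, and $x_i=x_j$ for an edge $ij$, define exposed sets. By Lemma \ref{lem:trace}, $h$ does not increase when vertices are deleted or edges are contracted. In particular $h(G)\ge h(K_t)$ if $G$ has a $K_t$ minor. For graphs of bounded degree this is often enough to reach the order of the general upper bound.

\begin{corollary}
We have $\log h(G)=\Theta(n^2\log n)$ for the lattice $\set{1,\dots,s}^\nu$ with $n=s^\nu$ sites, for each fixed $\nu\ge2$. The same holds, with probability tending to one, for a uniformly random regular graph of fixed degree at least $3$. The constants may depend on $\nu$ or on the degree. In all these cases $\log f(G)=O(n\log n)$.
\end{corollary}
\begin{proof}
As $d=O(n)$, the upper bounds follow from Theorem \ref{th:binary} and \eqref{eq:facets}. By Theorem \ref{th:main}, it remains to show $h(G)\ge h(K_t)$ for some $t=\Omega(\sqrt n)$. A complete minor of that order exists in lattices of dimension $\nu\ge3$ \cite[Theorems 3.2 and 4.4]{wood:2011}, and with probability tending to one in random regular graphs \cite{fko:2009}.

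For the square lattice we use planar crossings, as in \cite{afhms:2019}, and check that they create no unwanted statistics. The relation $z=x\oplus y$ is enforced by $(x+y-z-2g)^2=0$, with a new spin $g$ drawn inside the triangle $xyz$. The relations
\begin{equation*}
  c=a\oplus b,\qquad a'=b\oplus c,\qquad b'=a\oplus c
\end{equation*}
give a fan of three such triangles. They force $a'=a$ and $b'=b$, and the terminals $b',a,b,a'$ lie in this order on the outer face.

Place such a crossing in each off-diagonal cell of a $t\times t$ array, and a single spin in each diagonal cell. Join the facing terminals of adjacent cells by edges, and require them to be equal. We get a planar graph $H$ and an exposed set $S$ parameterized by $x_1,\dots,x_t$, where $x_i$ is the value carried by row $i$ and column $i$. On $S$, every statistic of $H$ depends on at most two of the $x_i$, and all $x_i$ and $x_ix_j$ occur as statistics. So $\BB(S,\emptyset)$ is the monoid of $K_t$, and $h(H)\ge h(K_t)$.

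The cells are of two fixed planar types, so $H$ is a minor of a square lattice of side $s'=O(t)$. The lattice of side $2s'-1$ contains, as an induced subgraph, that of side $s'$ with every edge subdivided. Hence $H$ is obtained from it by vertex deletions and edge contractions alone. \qed
\end{proof}

\end{document}
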